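# Information Geometry of Random Initializations: A Short Proof of the Fisher Eigenvalue Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean field theory suggests initializing a deep network so that its input-output Jacobian is close to an isometry. Sokół and Park connected this prescription to optimization by bounding the largest eigenvalue of the Fisher information matrix (FIM) by an expression quadratic in the norms of the Jacobians. Their argument computes the blocks of the FIM, estimates each kind of block, and applies the block Gershgorin theorem. Here we obtain the full Gershgorin bound by expanding one square and using the Cauchy–Schwarz inequality once. Their theorem is false as printed, so what we prove is its corrected form. One omitted term, which vanishes for centered inputs, is restored. Dominance of the first layer becomes a hypothesis, and expectations are taken of products of norms. Small examples show that each correction is needed. The same calculation also gives a quadratic bound with no dominance hypothesis.

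## 1 Introduction

Very deep networks are hard to train by gradient descent, and much depends on how they are initialized. Mean field theory identifies critical initializations, at which gradients keep their size on average as they pass through the layers [2]. With orthogonal weights the whole spectrum of the input-output Jacobian can be kept near 1, and training is then much faster in experiments [3].

Step sizes are limited by curvature in parameter space, so one would like to know what the Jacobian says about that curvature. Amari et al. [4] and Karakida et al. [5] studied the FIM of wide Gaussian networks. Sokół and Park [1, Theorem 1] bounded its top eigenvalue through the largest singular values of the layer-to-output Jacobians, using the block Gershgorin theorem [6].

Two other short routes to an upper bound are known. One passes to the dual of the single-input FIM, as in Hayase and Karakida [7]. The other adds the norms of the diagonal blocks, by Aronszajn's inequality (see [8]). Neither gives the bound of [1]. Both add up second moments of the activations over all layers, whereas the sum over layers in [1] involves only their means.

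In this paper we prove that bound by asking how far a perturbation of the parameters moves the output. The displacement is a sum of uncorrelated vectors, one for each weight matrix and bias. Their cross terms involve only means and collect into a single square. This replaces the Kronecker product formulas [1, Lemmas 1–2], the separate estimates for each kind of block [1, Lemmas 3–4], and the block Gershgorin theorem.

The ingredients are classical. The observation that the mean of the inputs makes a rank-one contribution to the curvature goes back to LeCun, Kanter and Solla [9]. Our use of Cauchy–Schwarz is the rank-one case of the Schur test.

We do not prove the statement of [1] word for word, because it fails already for orthogonal linear networks. We prove the bound that its Gershgorin argument supports, with no loss in the constants. Section 3 contains the whole proof, and Section 4 justifies the corrections.

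## 2 Background

### 2.1 The Network

Consider a fully connected network with $L$ hidden layers,

$$
\mathbf h^\alpha=\mathbf W^\alpha\mathbf x^{\alpha-1}+\mathbf b^\alpha,\qquad \mathbf x^\alpha=\phi(\mathbf h^\alpha),\qquad \alpha=1,\dots,L,
$$

with input $\mathbf x^0$ and output $\mathbf h^g=\mathbf W^g\mathbf x^L+\mathbf b^g$. The loss is the negative log-likelihood of a generalized linear model with canonical link. Its Hessian $\mathbf H$ with respect to $\mathbf h^g$ is positive semidefinite and does not depend on the label. We write

$$
\mathbf J_\alpha=\frac{\partial\mathbf h^g}{\partial\mathbf h^\alpha},\qquad s_\alpha=\|\mathbf J_\alpha\|,\qquad \kappa=\|\mathbf H\|.
$$

Unmarked norms are Euclidean for vectors and spectral for matrices. All moments that appear are assumed finite.

As in [1], the parameter vector $\theta$ consists of the blocks $\Theta=\{\mathbf W^1,\mathbf b^1,\dots,\mathbf W^L,\mathbf b^L\}$. We regard a bias as a one-column weight matrix acting on the constant $1$. For a block $a$ in layer $\alpha$, put $\mathbf J_a=\mathbf J_\alpha$ and $s_a=s_\alpha$. Let $\mathbf z_a=\mathbf x^{\alpha-1}$ if $a=\mathbf W^\alpha$, and $\mathbf z_a=1$ if $a=\mathbf b^\alpha$.

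### 2.2 Mean Field Initializations

The mean field model treats the forward activations as independent of the backpropagated quantities [1, 2, 5]. At the fixed point $q^*$ of the variance recursion, it also gives each $\mathbf h^\alpha$ the law $\mathcal N(0,q^*\mathbf I)$ regardless of the preceding layers. We need only the following two properties, which are the form in which the model enters the calculations of [1].

**Assumption 1 (Mean field).**

(i) The activations $(\mathbf x^0,\dots,\mathbf x^{L-1})$ are independent of $(\mathbf H,\mathbf J_1,\dots,\mathbf J_L)$.

(ii) Activations in different layers are uncorrelated.

The activations enter the bound through

$$
m_a=\|\mathbb E\,\mathbf z_a\|,\qquad \rho_a=\|\mathbb E\,\mathbf z_a\mathbf z_a^\top\|,
$$

where the expectations are over both the data and the initialization. Covariance matrices are positive semidefinite, so $m_a^2\le\rho_a$. For a bias, $m_a=\rho_a=1$. For $a=\mathbf W^\alpha$ we write $m_\alpha$ and $\rho_\alpha$. Thus $m_1=\|\mathbb E\,\mathbf x^0\|$, and at width $N$ the mean field value of $m_\beta$ for $\beta>1$ is $\sqrt N\,|\mathbb E\,\phi(h)|$.

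## 3 Theoretical results: Bounding the Fisher spectrum through the output displacement

**Definition (Fisher information matrix).** Let

$$
\mathbf F=\Big(\frac{\partial\mathbf h^g}{\partial\theta}\Big)^{\!\top}\mathbf H\,\frac{\partial\mathbf h^g}{\partial\theta}.
$$

The FIM of a given network is $\mathbf G=\mathbb E_{\mathbf x^0}\mathbf F$. The mean field FIM is $\bar{\mathbf G}=\mathbb E[\mathbf F\mid \mathbf H,\mathbf J_1,\dots,\mathbf J_L]$.

Under Assumption 1(i), $\bar{\mathbf G}$ is obtained by averaging over the activations while $\mathbf H$ and the Jacobians stay fixed. It is the matrix whose blocks are computed in [1, Lemmas 1–2].

In our notation the constants $\Sigma_{max}$ of [1] are

$$
\Sigma(a,a)=\kappa\rho_as_a^2,\qquad \Sigma(a,a')=\kappa\,m_as_a\,m_{a'}s_{a'}\quad(a\ne a').\tag{1}
$$

Appendix 6.1 compares them with the printed ones. For $a\in\{\mathbf b^1,\mathbf W^1\}$, put

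$$
P(a)=\Sigma(a,a)+\sum_{\beta>1}\big[\Sigma(a,\mathbf b^\beta)+\Sigma(a,\mathbf W^\beta)\big].
$$

Theorem 1 of [1] asserts that the top eigenvalue is at most $P(\mathbf b^1)$ when $m_1\le1$, and at most $P(\mathbf W^1)$ otherwise. It relies on one more assumption.

**Assumption 2 (Monotonicity).** $s_1\ge s_2\ge\dots\ge s_L$.

What the block Gershgorin theorem yields from (1) is the largest of the complete row sums

$$
R(a)=\sum_{a'\in\Theta}\Sigma(a,a').
$$

We reach the same bound directly. Put $u_a=m_as_a$ and $d_a=(\rho_a-m_a^2)s_a^2$.

**Lemma 1.** *Let $v=(\mathbf V_a)_{a\in\Theta}$ be a perturbation of the parameters, and let $r_a=\|\mathbf V_a\|_F$. Under Assumption 1,*

$$
v^\top\bar{\mathbf G}v\le\kappa\Big[\sum_a d_ar_a^2+\Big(\sum_a u_ar_a\Big)^2\Big].\tag{2}
$$

*Proof.* Hold $\mathbf H$ and the Jacobians fixed. By the chain rule, the derivative of $\mathbf h^g$ in the direction $v$ is $\sum_a\mathbf y_a$, where $\mathbf y_a=\mathbf J_a\mathbf V_a\mathbf z_a$. Hence $v^\top\bar{\mathbf G}v\le\kappa\,\mathbb E\|\sum_a\mathbf y_a\|^2$. Each summand satisfies

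$$
\|\mathbb E\,\mathbf y_a\|\le u_ar_a,\qquad 
\mathbb E\|\mathbf y_a\|^2\le s_a^2\operatorname{Tr}\big(\mathbf V_a\,\mathbb E[\mathbf z_a\mathbf z_a^\top]\,\mathbf V_a^\top\big)\le\rho_as_a^2r_a^2 .
$$

Distinct summands are uncorrelated by Assumption 1(ii), so

$$
\mathbb E\Big\|\sum_a\mathbf y_a\Big\|^2
=\sum_a\mathbb E\|\mathbf y_a\|^2+\sum_{a\ne a'}\langle\mathbb E\,\mathbf y_a,\mathbb E\,\mathbf y_{a'}\rangle
\le\sum_a\rho_as_a^2r_a^2+\sum_{a\ne a'}u_ar_a\,u_{a'}r_{a'}.
$$

The right side equals the bracket in (2). ∎

**Theorem 1 (Corrected bound on the Fisher eigenvalues).** *Under Assumption 1,*

$$
\lambda_{\max}(\bar{\mathbf G})\le\max_{a\in\Theta}R(a).\tag{3}
$$

*In particular, if the largest row sum belongs to $a^*\in\{\mathbf b^1,\mathbf W^1\}$, then*

$$
\lambda_{\max}(\bar{\mathbf G})\le P(a^*)+\Sigma(\mathbf b^1,\mathbf W^1).\tag{4}
$$

*Proof.* Let $S=\sum_au_a$, so that $R(a)=\kappa(d_a+u_aS)$. By Cauchy–Schwarz, $(\sum_au_ar_a)^2\le S\sum_au_ar_a^2$. Lemma 1 therefore gives

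$$
v^\top\bar{\mathbf G}v\le\sum_aR(a)\,r_a^2\le\max_aR(a)\,\|v\|^2 .
$$

This proves (3). The right side of (4) is $R(a^*)$. ∎

**The two cases.** In [1] the row is chosen by looking for the largest diagonal block. This choice is valid in each of the following situations.

1. $\mathbf b^1$ maximizes $\Sigma(a,a)$. Under Assumption 2, this holds if every $\rho_\alpha\le1$, which entails $\|\mathbb E\,\mathbf x^0\|\le1$.
2. $\mathbf W^1$ maximizes $\Sigma(a,a)$, Assumption 2 holds, $m_1=\|\mathbb E\,\mathbf x^0\|>1$, and $m_1\ge m_\beta$ for all $\beta$.

To check this we may assume $\kappa>0$. In both situations the chosen block $a^*$ also maximizes $u_a$. In the first, $u_a^2\le\rho_as_a^2\le s_1^2$. In the second, $m_a\le m_1$ and $s_a\le s_1$. Hence, for $a\ne a^*$,

$$
R(a^*)-R(a)=\Sigma(a^*,a^*)-\Sigma(a,a)+\kappa(u_{a^*}-u_a)(S-u_{a^*}-u_a)\ge0 .
$$

The restored term is $\Sigma(\mathbf b^1,\mathbf W^1)=\kappa m_1s_1^2$. For centered inputs it vanishes, and the right side of (4) is exactly $P(a^*)$.

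**Expectations.** The theorem holds for each realization of $\mathbf H$ and the Jacobians, whether the weights are Gaussian or orthogonal. Since $\lambda_{\max}$ is convex,

$$
\lambda_{\max}(\mathbb E\,\mathbf G)\le\mathbb E\,\lambda_{\max}(\bar{\mathbf G})\le\mathbb E\max_aR(a).
$$

If the $s_\alpha$ are treated as deterministic, the expected constants are the products of expectations written in [1].

The quadratic dependence on the Jacobian can also be obtained without choosing a row.

**Corollary 1.** *Under Assumptions 1 and 2,*

$$
\lambda_{\max}(\bar{\mathbf G})\le\kappa\,s_1^2\Big[L+\sum_{\alpha=1}^L m_\alpha^2+\max_\alpha(\rho_\alpha-m_\alpha^2)\Big].
$$

*Proof.* For $\|v\|=1$, Cauchy–Schwarz bounds the bracket in (2) by $\max_ad_a+\sum_au_a^2$. Now use $s_a\le s_1$. ∎

For one network and one input, the $\mathbf z_a$ are constants, so Assumption 1 is automatic and $d_a=0$. Using the estimate $\sum_a u_a^2$ for the bracket and averaging over inputs gives, with no assumptions,

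$$
\lambda_{\max}(\mathbf G)\le\mathbb E_{\mathbf x^0}\Big[\kappa\sum_{\alpha=1}^L\big(1+\|\mathbf x^{\alpha-1}\|^2\big)s_\alpha^2\Big].\tag{5}
$$

This bound is not new, as it also follows at once from the dual matrix used in [7].

Theorem 1 can improve on Aronszajn's bound $\sum_a\Sigma(a,a)$ by more than a factor of $L$. Take centered activations with $\kappa=s_\alpha=1$ and $\rho_\alpha=\rho\ge L$. Then (3) gives $\rho$, while the sum of the diagonal constants is $L(1+\rho)$.

## 4 Exactly solvable examples

### 4.1 Orthogonal networks

Unless stated otherwise, take $L=2$, $\phi(h)=h$ and the squared loss. All layers, including input and output, have width $N\ge3$. The weights are independent Haar orthogonal matrices, and the biases are initialized at zero.

This initialization is critical. The Jacobians are orthogonal, so $\kappa=s_1=s_2=1$ and Assumption 2 holds. Assumption 1 holds exactly, because the Jacobians involve only $\mathbf W^2$ and $\mathbf W^g$, and $\mathbb E[\mathbf x^1\mid\mathbf x^0]=0$. We have $m_2=0$, and therefore

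$$
P(\mathbf b^1)=2,\qquad P(\mathbf W^1)=\rho_1+m_1 .
$$

**Example 1: the input mean does not determine the dominant row.** Let $\mathbf x^0=\pm\sqrt N\,\mathbf e_1$ with equal probabilities. Then $m_1=0$, so the bound asserted in [1] is $2$. The perturbation $\mathbf V_{\mathbf W^1}=\mathbf e_1\mathbf e_1^\top$, with all other blocks zero, has norm 1 and always moves the output by a vector of length $\sqrt N$. Hence each of $\mathbf G$, $\bar{\mathbf G}$ and $\mathbb E\,\mathbf G$ has an eigenvalue of at least $N$. The printed statement fails by an unbounded factor for all three matrices.

**Example 2: the restored term is needed in both cases.** Let $\mathbf x^0=(t,\pm1,\dots,\pm1)$, with independent fair signs and $1\le t<2$. Then $m_1=t$, $\rho_1=t^2$ and $\rho_2=(t^2+N-1)/N\le t^2$. The first situation of Section 3 holds for $t=1$ and the second for $t>1$. In either case $P(a^*)=t^2+t$. Choose

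$$
\mathbf V_{\mathbf b^\alpha}=\mathbf J_\alpha^\top\mathbf e_1,\qquad \mathbf V_{\mathbf W^1}=t\,\mathbf J_1^\top\mathbf e_1\mathbf e_1^\top,\qquad\mathbf V_{\mathbf W^2}=0 .
$$

The output moves by $(t^2+2)\mathbf e_1$, and $\|v\|^2=t^2+2$. Thus $\lambda_{\max}(\bar{\mathbf G})\ge t^2+2>P(a^*)$. At $t=1$ both sides of (4) equal $3$, so Theorem 1 is sharp.

**Example 3: a hidden layer can dominate.** Keep the inputs of Example 2 and take $\phi(h)=|h|$. The matrices $\mathbf J_2$ and $\mathbf J_2^\top\mathbf J_1$ are $\mathbf W^g$ and $\mathbf W^2$ with some columns negated. Given $(\mathbf x^0,\mathbf h^1)$ they are still independent Haar matrices. Moreover, $\mathbf h^1$ is uniform on a sphere and independent of $\mathbf x^0$. Both assumptions therefore still hold.

As $N\to\infty$ we have $m_2=\sqrt N\,\mathbb E|h^1_1|\sim\sqrt{2N/\pi}$. Perturbing $\mathbf W^2$ alone gives $\lambda_{\max}(\bar{\mathbf G})\ge\rho_2\ge m_2^2$, which is of order $N$. Both first-layer row sums are only $O(\sqrt N)$.

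**Example 4: expectations of norms cannot be multiplied.** Take $L=1$, let $\mathbf x^0$ be uniform on $\{\pm1\}^N$, and multiply $\mathbf W^g$ by an independent nonconstant scalar $s>0$. Then $\bar{\mathbf G}=s^2\mathbf I$. Its expected top eigenvalue is $\mathbb E\,s^2$, which exceeds $(\mathbb E\,s)^2$.

**Example 5: the average over activations is needed.** Return to the linear network with $L=2$, and use one fixed input of norm $\sqrt N$. The nonzero eigenvalues of $\mathbf G$ are those of

$$
\sum_\alpha\big(1+\|\mathbf x^{\alpha-1}\|^2\big)\mathbf J_\alpha\mathbf J_\alpha^\top=2(N+1)\,\mathbf I .
$$

On the other hand, $\max_aR(a)=N+2\sqrt N<2(N+1)$. So (3) does not extend from $\bar{\mathbf G}$ to the FIM of an individual network. The appropriate bound there is (5), which this example attains.

### 4.2 Networks with odd activations

Assumption 1 is an idealization for most finite networks. For tanh networks, which are used in the experiments of [1], the fully averaged FIM can be bounded without it.

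**Proposition 1.** *Let $\phi$ be odd and differentiable with $|\phi|\le1$, and let $\|\mathbf x^0\|$ be constant. Suppose that the input, the weight matrices and the biases are mutually independent. Suppose also that each weight matrix is i.i.d. centered Gaussian or scaled Haar (semi-)orthogonal, and that each bias is i.i.d. centered Gaussian. Then at every width*

$$
\lambda_{\max}(\mathbb E\,\mathbf G)\le(1+\rho_1)\,T,\qquad T=\max_\alpha\mathbb E[\kappa s_\alpha^2].
$$

The proof is in Appendix 6.2.

Suppose in addition that the maximum $T$ occurs at the first layer, and that the network is deep enough for $\sum_{\beta>1}\mathbb E[\kappa s_1s_\beta]\ge T$. Then $\mathbb E\,P(\mathbf b^1)\ge2T$ and $\mathbb E\,P(\mathbf W^1)\ge(\rho_1+m_1)T$. Consequently $\lambda_{\max}(\mathbb E\,\mathbf G)$ is at most $\mathbb E\,P(\mathbf b^1)$ when $\rho_1\le1$, and at most $\mathbb E\,P(\mathbf W^1)$ when $m_1>1$. In this setting the restored term is unnecessary.

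## 5 Discussion

The link that Sokół and Park found between Jacobian norms and curvature follows from the chain rule and one second moment calculation. Inequality (2) also explains the shape of the bound. The means of the activations can push the output in a common direction, so their contributions accumulate with depth. The fluctuations are uncorrelated across layers, so only the largest of their contributions counts.

Their qualitative conclusion survives the corrections. By Corollary 1, the mean field curvature is at most an explicit multiple of the squared norm of the first-layer Jacobian, whichever block dominates. To choose a step size for one sampled network, however, one should use (5), since averaging over initializations can lower the top eigenvalue.

## References

[1] P. A. Sokół and I. M. Park. Information geometry of orthogonal initializations and training. arXiv:1810.03785. All statements and numbering cited here refer to the arXiv text.

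[2] S. S. Schoenholz, J. Gilmer, S. Ganguli and J. Sohl-Dickstein. Deep information propagation. ICLR, 2017.

[3] J. Pennington, S. S. Schoenholz and S. Ganguli. Resurrecting the sigmoid in deep learning through dynamical isometry: theory and practice. NIPS, 2017.

[4] S. Amari, R. Karakida and M. Oizumi. Fisher information and natural gradient learning of random deep networks. arXiv:1808.07172.

[5] R. Karakida, S. Akaho and S. Amari. Universal statistics of Fisher information in deep neural networks: mean field approach. AISTATS, 2019. arXiv:1806.01316.

[6] D. G. Feingold and R. S. Varga. Block diagonally dominant matrices and generalizations of the Gerschgorin circle theorem. *Pacific J. Math.* 12 (1962), 1241–1250.

[7] T. Hayase and R. Karakida. The spectrum of Fisher information of deep networks achieving dynamical isometry. AISTATS, 2021. arXiv:2006.07814.

[8] R. C. Thompson and L. J. Freede. Eigenvalues of partitioned hermitian matrices. *Bull. Austral. Math. Soc.* 3 (1970), 23–37.

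[9] Y. LeCun, I. Kanter and S. A. Solla. Second order properties of error surfaces: learning time and generalization. NIPS, 1990, 918–924.

[10] A. M. Chen, H. Lu and R. Hecht-Nielsen. On the geometry of feedforward neural network error surfaces. *Neural Computation* 5 (1993), 910–927.

## 6 Appendix

### 6.1 Comparison with the printed constants

In [1] each of $\kappa$, $s_1$ and $s_\beta$ carries its own expectation, a point addressed by Example 4. Apart from this, $\Sigma(\mathbf b^1,\mathbf b^\beta)$ and $\Sigma(\mathbf W^1,\mathbf W^\beta)$ in (1) are as printed for constant hidden width $N$. We read the other constants as follows.

- For $\Sigma(\mathbf W^1,\mathbf b^\beta)$, Lemma 3 of [1] has the factor $|\mathbb E\,\phi(h)|$, while its derivation gives $\|\mathbb E\,\mathbf x^0\|$. We follow the derivation.
- The constant $\Sigma(\mathbf b^1,\mathbf W^\beta)$ is computed only in the appendix of [1]. A factor $\sqrt N$ appears there on one line and is missing from the next. We keep it.
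- In the diagonal constants of Lemma 4 of [1], we read the free index $\beta$ as $1$, and $\mathrm{Cov}[\mathbf x^0,\mathbf x^0]$ as the uncentered second moment. The centered covariance cannot bound that block, since it vanishes for a constant nonzero input.

In the examples of Section 4.1 the literal alternatives are no larger than our constants. The counterexamples therefore do not depend on these readings.

### 6.2 Proof of Proposition 1

We use the classical sign symmetry of odd networks [10]. It gives an exact version, in expectation, of the approximate unit-wise block structure found in [4].

Fix a hidden unit and negate its bias, its incoming weights and its outgoing weights. Since $\phi$ is odd, the network computes the same function. The law of the parameters is also unchanged. Derivatives of the output with respect to the negated parameters change sign, and all other derivatives stay the same. Hence an entry of $\mathbb E\,\mathbf G$ vanishes whenever some hidden unit touches exactly one of the two parameters indexing it.

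Two distinct coordinates of $\theta$ touch the same set of hidden units only if both are among the incoming weights and bias of one first-layer unit. So $\mathbb E\,\mathbf G$ is diagonal apart from one block for each such unit.

A diagonal entry in a layer $\alpha>1$ has the form $\mathbb E[(\mathbf J_\alpha^\top\mathbf H\mathbf J_\alpha)_{ii}\,z^2]$, where $z$ is $1$ or a hidden activation. Since $|z|\le1$, this entry is at most $T$.

The block of the first-layer unit $i$ is $\mathbb E[(\mathbf J_1^\top\mathbf H\mathbf J_1)_{ii}\,\tilde{\mathbf x}\tilde{\mathbf x}^\top]$, where $\tilde{\mathbf x}=(\mathbf x^0,1)$. The law of $\mathbf W^1$ is invariant under right multiplication by orthogonal matrices and $\|\mathbf x^0\|$ is constant, so $\mathbf h^1$ is independent of $\mathbf x^0$. Both $\mathbf J_1$ and $\mathbf H$ are functions of $\mathbf h^1$ and the later parameters. The expectation therefore factorizes, and the block has norm at most $T\,\|\mathbb E\,\tilde{\mathbf x}\tilde{\mathbf x}^\top\|$.

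Finally, for any vector $\mathbf w$ and scalar $c$,

$$
\mathbb E(\mathbf w^\top\mathbf x^0+c)^2\le\big(\sqrt{\rho_1}\,\|\mathbf w\|+|c|\big)^2\le(1+\rho_1)\big(\|\mathbf w\|^2+c^2\big).
$$

Thus $\|\mathbb E\,\tilde{\mathbf x}\tilde{\mathbf x}^\top\|\le1+\rho_1$, which completes the proof. ∎
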